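# On the Polynomial Complexity and Q-Superlinear Convergence of a Safeguarded Broyden Interior-Point Method for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a primal-dual interior-point method in which the inverse Jacobian is computed once and then changed only by rank-one corrections, namely Broyden updates and a norm safeguard. The method applies to monotone linear complementarity problems of size $n$, which include linear and convex quadratic programs. Started near the central path, and in exact arithmetic, it reduces the duality gap by a factor $R\ge2$ with $O(n\log R)$ corrections and $O(n^3\log R)$ operations. A run that does not terminate eventually takes a single full Broyden step per iteration if and only if the problem has a strictly complementary solution. In that case the gap and the distance to the solution set converge Q-superlinearly. Neither nondegeneracy nor uniqueness is assumed, so through the self-dual embedding every linear program is covered. For nonlinear programs we prove a local Q-superlinear convergence theorem for the same kind of step under the standard regularity assumptions.

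**Keywords:** Interior-point methods, Broyden's method, polynomial complexity, superlinear convergence, degeneracy, Dennis-Moré characterization.

**Abbreviated Title:** A Broyden interior-point method.

**AMS(MOS) subject classifications:** 65K05, 90C05, 90C33, 90C51, 90C53.

## 1 Introduction.

In 1965 Broyden [3] proposed solving a nonlinear equation with an approximate inverse Jacobian that receives a rank-one correction at each step. In 1973 Broyden, Dennis, and Moré [4] proved that such methods are locally Q-superlinearly convergent, and a year later Dennis and Moré [7] characterized this behavior. Thus fast convergence is available at $O(n^2)$ operations per step. Boggs, Tolle, and Wang [1] gave a characterization for equality constrained optimization in 1982. Martinez, Parada, and Tapia [17] gave one for primal-dual interior-point methods in 1994.

The general theory in [17] admits any approximation to the Jacobian. The interior-point application, however, approximates only the Hessian of the Lagrangian. The complementarity rows are kept exact, and this is why the steplengths tend to one. It is also why a new matrix must be factored at every iteration. For linear programming, where the Hessian is zero, nothing is gained over Newton's method. We ask whether the entire Jacobian can be left to Broyden's update without losing polynomial complexity or superlinear convergence.

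Parts of this question have been studied. In 1987 Dennis, Morshedi, and Turner [8] used secant updates to reduce the number of factorizations in Karmarkar's method. In 2019 Gondzio and Sobral [12] applied Broyden updates to the primal-dual system. They later proved polynomial bounds for methods that alternate Newton and Broyden steps [13], and so factor a matrix at every second iteration. Ek and Forsgren [10] studied structured low-rank modifications of the Jacobian.

Other kinds of rank-one corrections are known to give good complexity bounds. Karmarkar's partial updating [15] leads to $O(n^3L)$ operations for monotone complementarity problems of input length $L$ [16]. In 2023 Vladu [22], building on Dunagan and Harvey [9], obtained a comparable bound by maintaining a preconditioner for a barrier Hessian. These are linear convergence results. Superlinear convergence without nondegeneracy was established in 1993 by Ye, Güler, Tapia, and Zhang [25] and by Ye and Anstreicher [24], with new factorizations at every iteration. We know of no superlinear convergence theorem for an interior-point method that applies Broyden's update to the whole primal-dual system.

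We give a safeguarded Broyden method that has both properties and never refactors. For a monotone linear complementarity problem, with a starting point near the central path and the inverse Jacobian computed once at the start, we prove the following.

- The gap is reduced by a factor $R\ge2$ with $O(n\log R)$ rank-one corrections and $O(n^3\log R)$ operations.
- Unless the method stops at a solution, its safeguards act finitely often if and only if a strictly complementary solution exists. The gap then converges Q-superlinearly, with one Broyden update and $O(n^2)$ operations per iteration. The Jacobian may be singular at the solution.

Three difficulties must be overcome. First, errors in the complementarity rows can jam the iterates against the boundary. We therefore compute the centering parameter from the residual at a trial point, in the spirit of Mehrotra [18]. Second, Broyden's method can be slow on an individual Newton equation. We show that its iterations are paid for by the decrease of a potential that is carried from one equation to the next. This kind of accounting appears for symmetric preconditioners in [9, 22], and our potential is a nonsymmetric relative of that of Byrd and Nocedal [5]. Third, in degenerate problems the inverse Jacobian is unbounded. We isolate the bounded part of it that governs the rate of convergence.

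Our results assume exact arithmetic. The operation count equals that of partial updating and does not compete with methods based on fast matrix multiplication [6]. For general nonlinear programs we obtain only a local theorem.

In Section 2 we analyze Broyden's method for linear equations. In Section 3 we state the interior-point method. In Section 4 we pass to an equivalent formulation suited to degenerate solutions. Section 5 contains the main theorems.

## 2 Broyden's method for a sequence of linear equations.

In this section we bound the work on one linear equation by the improvement that this work produces in the Broyden matrix. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\hat g=g/\|g\|$.

Broyden's second update of an approximate inverse $H$, for a step $s$ and a residual change $g$, is

$$H_+=H+\frac{(s-Hg)g^T}{g^Tg}. \tag{2.1}$$

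Let $\mathcal L$ be a real vector space of dimension $n$, and let $J:\mathcal L\to\mathbf R^n$ and $H:\mathbf R^n\to\mathcal L$ be linear bijections. Define

$$K=JH,\qquad E=K-I,\qquad \psi(K)=16\|E\|_F^2-\log|\det K|. \tag{2.2}$$

Then $\psi(I)=0$. Also $\psi\ge-n/2$, because $\log|\det K|\le(\|K\|_F^2-n)/2\le\|E\|_F^2+n/2$.

The following procedure applies Broyden's method to $Js=r_0$. It changes $H$, and the changes are kept.

**Procedure Solve.** Let $r_0\in\mathbf R^n$, $\mu>0$, and $0<\epsilon\le1/100$ be given. For $j=0,1,\ldots$ do

**Step 1.** If $\|r_j\|\le2^{-j}\epsilon\mu$, return $s=s_0+\cdots+s_{j-1}$.

**Step 2.** Set $s_j=Hr_j$, $g_j=Js_j$, and $r_{j+1}=r_j-g_j$.

**Step 3.** Replace $H$ by $H+(s_j-Hg_j)c_j^T$, where

$$c_j=\frac{g_j}{\|g_j\|^2}\ \text{ if } g_j^Tr_j\ne0,\qquad c_j=\frac{g_j}{\|g_j\|^2}+\frac{\epsilon\, r_j}{\|g_j\|\,\|r_{j+1}\|}\ \text{ otherwise.}$$

Step 3 is (2.1), except when (2.1) would make $H$ singular. The output satisfies $\|Js-r_0\|\le\epsilon\mu$. Let $K_j$ and $E_j$ be the matrices (2.2) after $j$ updates.

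**Theorem 2.1.** *Solve keeps $H$ bijective and stops after $m\le2n$ updates. Moreover, the following statements hold.*

(i) *$E_{j+1}=E_j(I-g_jc_j^T)$ and $r_{j+1}=-E_jr_j$. Both $\|I-g_jc_j^T\|$ and $\|g_j\|\|c_j\|$ are at most $1+\epsilon$.*

(ii) *For every orthogonal projector $P$,*
$$\|PE_{j+1}\|_F^2\le\|PE_j\|_F^2-\tfrac12\|PE_j\hat g_j\|^2+3\epsilon^2 .$$

(iii) *With $\log^+=\max(\log,0)$,*
$$m\le\psi(K_0)-\psi(K_m)+\log^+\frac{\|K_0r_0\|}{\epsilon\mu}+4 .$$

**Proof.** In both cases of Step 3 we have $c_j^Tg_j=1$ and $\gamma_j:=c_j^Tr_j\ne0$. The update multiplies $H$ on the right by $I+r_{j+1}c_j^T$, whose determinant is $\gamma_j$. Hence $H$ stays bijective. The identities in (i) follow from $g_j=K_jr_j$. The norm bounds follow because $\|r_j\|\le\|r_{j+1}\|$ in the exceptional case.

The bound $m\le2n$ is due to Gay [11]; we include a short proof. Ignore the stopping test and continue until a residual vanishes, if one ever does. Let $\mathcal U_j$ be the span of the residuals $r_i$ with $i\ge j$. It contains $g_i$ for $i\ge j$. By (i), every $r_i$ with $i\ge j+2$ lies in $E_{j+1}\mathcal U_j$. Since $E_{j+1}g_j=0$, we have $\dim\mathcal U_{j+2}<\dim\mathcal U_j$ whenever $r_j\ne0$. So some residual with index at most $2n$ vanishes.

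For (ii), let $\theta=\|PE_j\hat g_j\|$. In the ordinary case $\|PE_j\|_F^2$ decreases by exactly $\theta^2$. In the exceptional case $r_j\perp g_j$, $E_jr_j=-r_{j+1}$, and

$$PE_{j+1}=PE_j(I-\hat g_j\hat g_j^T)-\epsilon\,PE_j\hat g_j\,r_j^T/\|r_{j+1}\| .$$

The change is then at most $-\theta^2+2\epsilon\theta+\epsilon^2\theta^2\le-\theta^2/2+3\epsilon^2$.

For (iii) we may assume $m\ge1$. Observe that

$$g_{j+1}=K_j(I+r_{j+1}c_j^T)r_{j+1}=\gamma_jK_jr_{j+1}=-\gamma_jE_jg_j,\qquad \det K_{j+1}=\gamma_j\det K_j .$$

The factor $\gamma_j$ therefore cancels in the ratio $\|g_{j+1}\|/|\det K_{j+1}|$. Put $\Psi_j=\psi(K_j)+\log\|g_j\|$ and $\eta_j=\|E_j\hat g_j\|$. For $j\le m-2$, statement (ii) with $P=I$ gives

$$\Psi_{j+1}-\Psi_j\le\log\eta_j-8\eta_j^2+48\epsilon^2\le-1-\log2 .$$

The stopping test fails at $m-1$ and succeeds at $m$. Hence $\|g_{m-1}\|>2^{-m}\epsilon\mu$, and summation yields

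$$\psi(K_{m-1})\le\psi(K_0)+\log\frac{\|g_0\|}{\epsilon\mu}-m+1+\log2 .$$

Also $\|r_m\|<\|r_{m-1}\|/2$. So the last update is ordinary and has $\gamma_{m-1}\ge2/9$. It increases $\psi$ by at most $\log(9/2)$, and (iii) follows. □

The decreasing tolerance in Step 1 is what provides the lower bound on $\|g_{m-1}\|$. We need one more type of correction.

**Lemma 2.2.** *Let $P$ be an orthogonal projector and $v$ a unit vector with $\|PKv\|\ge2$. Replacing $H$ by $H(I-\frac12vv^T)$ decreases each of $\|PE\|_F^2$ and $\psi(K)$ by at least one.*

**Proof.** The change in $\|PE\|_F^2$ is $-\frac34\|PKv\|^2+v^TPKv\le-1$. The hypothesis also holds with $P=I$, so the change in $\psi$ is at most $-16+\log2$. □

## 3 Primal-dual Broyden interior-point method.

Products and quotients of vectors are taken componentwise, $e$ is the vector of ones, and $X=\mathrm{diag}(x)$. The letter $C$ denotes absolute constants. Consider

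$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\ge0,\qquad x\in\mathbf R^n . \tag{3.1}$$

Until Theorem 5.3 we take $f$ convex quadratic and $h$ affine. As in [17], we remove the multipliers of $h$ and keep the primary variables $w=(x,z)$, where $z$ is the multiplier of $x\ge0$. The conditions $h(x)=0$ and $\nabla f(x)-z\in\operatorname{range}\nabla h$ describe an affine set $w_0+\mathcal L$. The Karush-Kuhn-Tucker conditions become

$$F(w):=xz=0,\qquad w\in w_0+\mathcal L,\qquad w\ge0 . \tag{3.2}$$

We write $s=(s^x,s^z)$ for elements of $\mathcal L$, and define

$$\mathcal N=\{(w,\mu):\ w\in w_0+\mathcal L,\ w>0,\ \mu>0,\ \|F(w)-\mu e\|\le\mu/10\}.$$

On $\mathcal N$ the gap $x^Tz$ lies between $0.9n\mu$ and $1.1n\mu$. We study the general problem (3.2) under the following assumptions.

**B1.** (Monotonicity) $\dim\mathcal L=n$, and $(s^x)^Ts^z\ge0$ for all $s\in\mathcal L$.

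**B2.** (Starting point) A pair $(w_0,\mu_0)\in\mathcal N$ is given.

**B3.** (Strict complementarity) Some solution of (3.2) has $x+z>0$.

Assumption B1 holds for convex quadratic programs, and for $z=Mx+q$ with $M$ positive semidefinite but not necessarily symmetric. Every linear program has a self-dual embedding of the latter form in which $M$ is skew-symmetric, $w_0=(e,e)$, $\mu_0=1$, and B3 holds [21].

It follows from B1 that every $w\in w_0+\mathcal L$ satisfies

$$x^Tz_0+z^Tx_0\le x^Tz+x_0^Tz_0 . \tag{3.3}$$

We first show why the parameter choices of [17] do not suffice here.

**Example.** Minimize $x_1+x_2$ subject to $x\ge0$. Then $z=e$, $F=x$, and the Jacobian is the identity. Let

$$\Delta x=-H_k(x-\sigma_k\|x\|e),\qquad H_k=\begin{pmatrix}1&\theta_k\\ \theta_k&1\end{pmatrix},\qquad\theta_k=\frac1{k+2},\qquad 0<\sigma_k\le\frac{\theta_k}5 .$$

Move a fraction $\tau_k\in[\frac12,1)$ of the way to the boundary. While $x_1\le x_2$, we have $-\Delta x_1\ge x_1+\theta_kx_2/2$ and $-\Delta x_2\le2x_2$, and the first component blocks the step. Thus $x_1$ is at least halved, while $x_2$ decreases by at most $4x_1/\theta_k$. The total decrease of $x_2$ is at most $24$ times the initial $x_1$. If initially $x_2\ge25x_1$, the iterates stay away from the solution. This happens although $H_k\to I$ and $\sigma_k\to0$, and even if $\tau_k\to1$.

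We now set up our method. The Jacobian of $F$ on $\mathcal L$ is $J(w)s=zs^x+xs^z$. For $(w,\mu)\in\mathcal N$, let $\tilde w=(\tilde x,\tilde z)$ be the positive pair determined by

$$\tilde x-\tilde z=x-z,\qquad \tilde x\tilde z=\mu e ,$$

and put $\tilde J=J(\tilde w)$. For $s\in\mathcal L$ let $a=\tilde zs^x$ and $b=\tilde xs^z$. Then $a+b=\tilde Js$ and $a^Tb\ge0$, so

$$\|a\|^2+\|b\|^2\le\|\tilde Js\|^2 . \tag{3.4}$$

In particular $\tilde J:\mathcal L\to\mathbf R^n$ is bijective.

Let $p=x/\tilde x$, $q=z/\tilde z$, and $\omega=F(w)/\mu=pq$. Since $p_i-1$ and $q_i-1$ have the same sign,

$$|p_i-1|\le|\omega_i-1|,\qquad|q_i-1|\le|\omega_i-1| . \tag{3.5}$$

Expanding the product $(x+s^x)(z+s^z)$ gives

$$F(w+s)=F(w)+\tilde Js+\big[(q-e)a+(p-e)b+ab/\mu\big]. \tag{3.6}$$

The bracket has norm at most $\sqrt2\,\|\omega-e\|\,\|\tilde Js\|+\|\tilde Js\|^2/(2\mu)$.

The method stores one bijection $H:\mathbf R^n\to\mathcal L$, with $n\times n$ blocks $H^x$ and $H^z$. From now on $K=\tilde JH$ and $E=K-I$ refer to the current $(w,\mu)$, and Solve is run with $J=\tilde J$. By (3.4), the exact inverse satisfies $\|\tilde ZH^x\|\le1$ and $\|\tilde XH^z\|\le1$. Our safeguard enforces a weak form of these bounds.

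**Procedure Trim.** While some row of $\tilde ZH^x$ or $\tilde XH^z$ has norm greater than $5$, let $v^T$ be that row normalized, and replace $H$ by $H(I-\frac12vv^T)$.

By (3.4) such a vector has $\|Kv\|>5$. Lemma 2.2 therefore applies, and Trim is finite.

**Algorithm 1.** Start with $(w,\mu)=(w_0,\mu_0)$, $\bar\mu=\mu_0$, and any linear bijection $H=H_0$ from $\mathbf R^n$ to $\mathcal L$. Call Trim. For $k=0,1,\ldots$ do

**Step 1.** (Trial) Set
$$w^a=w-HF(w),\qquad\mu_+=20\|F(w^a)\|,\qquad s=-H\,(F(w)-\mu_+e).$$
If $w^a$ solves (3.2), stop.

**Step 2.** (Secant iteration) Suppose that
$$\mu_+\le\mu/2,\qquad(w+s,\mu_+)\in\mathcal N,\qquad\|\tilde Js\|\le2\sqrt n\,\mu .$$
Then update $H$ by (2.1) with $g=F(w+s)-F(w)$, call Trim, move to $(w+s,\mu_+)$, and skip Step 3.

**Step 3.** (Safe iteration) Set $\epsilon=\mu/(100\bar\mu)$, and then $\bar\mu=\mu$.

- *Corrector.* Obtain $s$ from Solve with $r_0=\mu e-F(w)$. Call Trim and move to $(w+s,\mu)$.
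- *Predictor.* Obtain $s$ from Solve with $r_0=-F(w)$, and call Trim. Let $\alpha\le1$ be the largest number such that $(w+\theta s,(1-\theta)\mu)\in\mathcal N$ for $0\le\theta<\alpha$. If $\alpha=1$, stop with the solution $w+s$. Otherwise move to $(w+\alpha s,(1-\alpha)\mu)$.

A move changes $\tilde J$, and hence $K$, but not $H$. We denote by $\sigma$ the factor by which it multiplies $\mu$.

Step 2 is a perturbed quasi-Newton step in the sense of [17], with steplength one. Step 3 is an inexact form of the Mizuno-Todd-Ye iteration [19]. The arrangement into fast and safe steps follows Wright [23].

**Proposition 3.1.** *Under B1 and B2, Algorithm 1 is well defined, its iterates lie in $\mathcal N$, and $H$ remains bijective. Moreover, the following statements hold.*

(i) *After a corrector, $\|F(w)-\mu e\|\le\mu/30$. Every predictor has $\alpha\ge1/(5\sqrt n)$.*

(ii) *The update in Step 2 multiplies $H$ on the right by $I+W$, where $W$ has rank at most one and $\|W\|\le1/7$. With $\xi=(\tilde Js-g)/\|g\|$, it gives*
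$$E_+=E(I-\hat g\hat g^T)+\xi\hat g^T,\qquad\|\xi\|\le7 . \tag{3.7}$$

(iii) *A move changes $K$ by at most $C(1+\sqrt n(1-\sigma))$ in the Frobenius norm. After the initial call of Trim, $\|K\|_F\le C\sqrt n$ at all times.*

**Proof.** The corrector has $\|\tilde Js\|\le0.11\mu$. By (3.4) and (3.5), it changes each component of $w$ by a fraction at most $0.11/0.9$. By (3.6),

$$\|F(w+s)-\mu e\|\le\big(0.01+0.011\sqrt2+0.11^2/2\big)\mu<\mu/30 .$$

The predictor has $\|\tilde Js\|\le1.05\sqrt n\mu$. For $0\le\theta\le1/(5\sqrt n)$, (3.6) gives

$$\|F(w+\theta s)-(1-\theta)\mu e\|\le\big((1-\theta)/30+0.034\big)\mu\le(1-\theta)\mu/10 .$$

Positivity follows by continuity. This proves (i).

In Step 2 we have $\|g\|\ge\|F(w)\|-\|F(w+s)\|\ge0.35\sqrt n\mu$. Also $s-Hg=H(\mu_+e-F(w+s))$, and $\|\mu_+e-F(w+s)\|\le\mu/20$. Together with the last test in Step 2, these relations give (ii).

Now let $s$ be the displacement in any move. The bounds above show that $\|\tilde Js\|\le(0.11+4\sqrt n(1-\sigma))\mu$. We have

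$$\tilde x_+/\tilde x=(p+a/\mu)/p_+,\qquad \tilde z_+/\tilde z=(q+b/\mu)/q_+ .$$

By (3.4) and (3.5), both vectors are within $C(1+\sqrt n(1-\sigma))$ of $e$. The change in $K$ is

$$\mathrm{diag}(\tilde z_+/\tilde z-e)\,\tilde ZH^x+\mathrm{diag}(\tilde x_+/\tilde x-e)\,\tilde XH^z .$$

Trim precedes every move, so the first claim in (iii) follows. For the same reason $\|K\|_F\le10\sqrt n$ before a move, and hence $\|K\|_F\le C\sqrt n$ after it. Between moves, $\|E\|_F^2$ increases by at most $6n\epsilon^2$ in Solve and by at most $49$ in (3.7), and it does not increase in Trim. □

## 4 An equivalent formulation.

In this section we assume B1–B3. We choose coordinates in which the large variables are $x$ and the small variables are $z$, as Bonnans and Gonzaga do in [2]. The role of the analytic center is suggested by their work and that of Gonzaga and Tapia [14].

Let $\mathcal S$ be the solution set. Interchange $x_i$ and $z_i$ where necessary, so that some solution has $x>0$ and $z=0$. By B1 every solution then has $z=0$, and by (3.3) the set $\mathcal S$ is compact. Let $x^c$ maximize $\sum\log x_i$ over $\mathcal S$, and replace $(x,z)$ by $(x/x^c,zx^c)$.

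We apply the same changes to $\tilde w$ and $H$. They serve only the analysis, and they preserve $F$, $K$, B1, and (3.3)–(3.7). Now $(e,0)\in\mathcal S$.

Let $\mathcal T=\{u:(u,0)\in\mathcal L\}$. Let $Q$ be the orthogonal projector onto $\mathcal T$, and let $P=I-Q$. If $u\in\mathcal T$ and $s\in\mathcal L$, then $(s^x+\lambda u)^Ts^z\ge0$ for every real $\lambda$. Hence $s^z\perp\mathcal T$. Moreover $s^z$ determines $s^x$ up to an element of $\mathcal T$, so $Ps^x=Ss^z$ for a fixed matrix $S$. The choice of $x^c$ gives $Qe=0$. Consequently every $w\in w_0+\mathcal L$ satisfies

$$Qz=0,\qquad x=e+t+Sz,\qquad\text{where } t=Qx . \tag{4.1}$$

The vector $t$ is the position of $w$ along the solution set. Finally, put

$$U=\mu H^x,\qquad V=H^z,\qquad\text{so that}\qquad K=\tilde X^{-1}U+\tilde XV . \tag{4.2}$$

In the next proposition and in the proof of Theorem 5.2, the constants in $O(\cdot)$ may depend on the problem.

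**Proposition 4.1.** *Assume B1–B3. The following statements hold in Algorithm 1 once $\mu$ is sufficiently small.*

(i) *$z=O(\mu)$, $\tilde x=x+O(\mu)$, and $7/8\le\tilde x_i\le9/8$. The ratio $\operatorname{dist}(w,\mathcal S)/\mu$ is bounded above and away from zero.*

(ii) *A corrector gives $\|t_+\|\le\|t\|/2+O(\epsilon+\mu)$.*

(iii) *A predictor gives $t_+=t+O(\epsilon+\mu)$ and $\sigma\le45\epsilon+O(\mu)$.*

(iv) *$U$ and $V$ are bounded, $PK=V+O(\|t\|+\mu)$, and $QK=U+O(\|t\|+\mu)$.*

(v) *Let $\delta=\|U\|+\mu$ at the start of a secant iteration. Then $s^x$, $\xi$, and the change in $K$ caused by the move are $O(\delta)$. The next value of $\delta$ is at most $4\delta/7$. Moreover,*
$$F(w^a)=-EF(w)+O(\delta\mu). \tag{4.3}$$

**Proof.** By B1, $(x-e)^Tz\ge0$. Thus $e^Tz\le x^Tz$, and $z=O(\mu)$. By (3.5) also $\tilde z=O(\mu)$. Before rescaling we had $\tilde x-x=\tilde z-z$, so $\tilde x=x+O(\mu)$.

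Let $d=\omega-e-Sz$, so that $\|d\|\le0.1+O(\mu)$. Since $t$ is orthogonal to $z/\mu-e=(d-t)/x$, the Cauchy-Schwarz inequality gives

$$\sum_i\frac{t_i^2}{x_i}\le\sum_i\frac{d_i^2}{x_i}\le\frac{\|d\|^2}{\min_ix_i}.$$

Keeping only the term with the smallest $x_i$ on the left shows that $\min x_i\ge0.9-O(\mu)$. Then $t_i^2\le(1/90+O(\mu))(1+t_i+O(\mu))$ for every $i$, and so $|t_i|\le1/9+O(\mu)$. This gives the bounds on $\tilde x$. The point $(e+t,0)$ is a solution at distance $O(\mu)$ from $w$, while $\operatorname{dist}(w,\mathcal S)\ge\|z\|\ge\mu/2$. This proves (i), and it shows that $p-e=O(\mu)$.

Let $\Pi$ be the orthogonal projector onto $\tilde X^{-1}\mathcal T$. Its kernel is $\tilde X\mathcal T^\perp$. Hence $\Pi\tilde x=0$, and $\Pi F(w)=\Pi((x-\tilde x)z)=O(\mu^2)$.

Suppose $s\in\mathcal L$ and $\tilde Js=O(\mu)$. Then $s^z=O(\mu)$ by (3.4), so $a=\mu\tilde X^{-1}Qs^x+O(\mu^2)$. Since $\Pi b=0$, we obtain

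$$a=\mu\tilde X^{-1}s^x=\Pi\tilde Js+O(\mu^2). \tag{4.4}$$

For the corrector, (4.4) gives $t_+=t+\tilde X\Pi e+O(\epsilon+\mu)$. Now

$$t+\tilde X\Pi e=\tilde X\Pi\,(t/\tilde x+e-\tilde x)=\tilde X\Pi\,\big(t(e-\tilde x)/\tilde x\big)+O(\mu).$$

By (i) this has norm at most $\frac98\cdot\frac17\|t\|+O(\mu)$, which proves (ii).

For the predictor, (4.4) gives $\|a\|\le\epsilon\mu+O(\mu^2)$. Hence $s^x=O(\epsilon+\mu)$ and $\|b\|_\infty\le1.1\mu$. For $0\le\theta\le1$, (3.6) yields

$$\|F(w+\theta s)-(1-\theta)\mu e\|\le\big((1-\theta)/30+3\epsilon+O(\mu)\big)\mu .$$

This is at most $(1-\theta)\mu/10$ as long as $1-\theta\ge45\epsilon+O(\mu)$, which proves (iii).

The matrices $U$ and $V$ are bounded by (3.4) and Proposition 3.1(iii). Thus (4.2) gives $K=U+V+O(\|t\|+\mu)$. Since $PV=V$ and $PU=\mu SV$, statement (iv) follows.

Finally, both directions in Step 1 are images under $H$ of vectors of size $O(\mu)$. For either one, $s^x=O(\delta)$, $a=O(\delta\mu)$, and $b=O(\mu)$. The bracket in (3.6) is therefore $O(\delta\mu)$. This proves (4.3) and $\xi=O(\delta)$.

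The update and Trim multiply $\|U\|$ by at most $8/7$. The move multiplies $U$ and $\mu$ by $\sigma\le1/2$, leaves $V$ unchanged, and changes $\tilde x$ by $O(\delta)$. The remaining claims in (v) follow from (4.2). □

## 5 Polynomial complexity and Q-superlinear convergence.

We count real arithmetic operations. A square root counts as one operation, and so does the solution of the scalar quartic equation that determines $\alpha$.

**Theorem 5.1.** *Assume B1 and B2. Let $0<\mu_{\min}<\mu_0$, $\Lambda=1+\log(\mu_0/\mu_{\min})$, and $\psi_0=\psi(J(\tilde w_0)H_0)$. Algorithm 1 finds a solution or reaches $\mu\le\mu_{\min}$ within $5\sqrt n\,\Lambda$ iterations. The total number of rank-one corrections, including those in Solve and Trim, is at most*

$$\psi_0+Cn\Lambda .$$

*In particular, for $H_0=J(\tilde w_0)^{-1}$ it uses one factorization and at most $Cn^3\Lambda$ operations.*

**Proof.** The iteration bound follows from Proposition 3.1(i). We follow $\psi(K)$ up to, but not including, the final move. Thus $\mu>\mu_{\min}$ throughout.

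*Moves.* By Proposition 3.1(iii), a move increases $\|E\|_F^2$ by at most $C(\sqrt n+n(1-\sigma))$. There are at most $10\sqrt n\Lambda$ moves, and $\sum(1-\sigma)\le\sum\log(1/\sigma)\le\Lambda$. The total increase is at most $Cn\Lambda$.

The changes in $-\log|\det K|$ caused by moves telescope to $\log|\det(\tilde J_0\tilde J^{-1})|$. Here $\tilde J_0$ and $\tilde J$ belong to the first and last points. By (3.4), row $i$ of $\tilde J_0\tilde J^{-1}$ has norm at most

$$\frac{\tilde z_{0i}}{\tilde z_i}+\frac{\tilde x_{0i}}{\tilde x_i}=\frac{\tilde x_i\tilde z_{0i}+\tilde z_i\tilde x_{0i}}{\mu}.$$

By (3.3) and (3.5), these numbers sum to at most $3n\mu_0/\mu$. Hadamard's inequality and the arithmetic-geometric mean inequality give $|\det(\tilde J_0\tilde J^{-1})|\le(3\mu_0/\mu)^n$. Hence all moves together increase $\psi$ by at most $Cn\Lambda$.

*Secant updates and Trim.* By Proposition 3.1(ii), an update in Step 2 increases $\psi$ by at most $C$. There are at most $5\sqrt n\Lambda$ such updates. By Lemma 2.2, each correction in Trim decreases $\psi$ by at least one.

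*Solve.* On entry, $\|Kr_0\|\le Cn\mu$. By Theorem 2.1(iii), a call with $m$ updates decreases $\psi$ by at least $m-\log(Cn/\epsilon)$. The numbers $\log(1/(100\epsilon))$ telescope over the safe iterations, with sum at most $\Lambda$. So the terms $\log(Cn/\epsilon)$ sum to at most $C\sqrt n(1+\log n)\Lambda\le Cn\Lambda$.

Adding these estimates and using $\psi\ge-n/2$ gives the bound on the number of corrections. Each correction, with its products and tests, takes $Cn^2$ operations. So does the remaining work in each iteration. □

For the self-dual embedding even the first factorization can be avoided. Take $H_0^x=\kappa I$ and $H_0^z=\kappa M$, with $\kappa=1/(1+\|M\|_F)$. Then $\|K\|\le1$ initially and $\det(I+M)\ge1$, so $\psi_0\le64n+n\log(1+\|M\|_F)$.

We come to the main theorem. It holds for every admissible $H_0$.

**Theorem 5.2.** *Assume B1 and B2, and suppose that Algorithm 1 generates an infinite sequence $\{(w_k,\mu_k)\}$. Then the number of safe iterations is finite if and only if B3 holds. In that case the following statements hold.*

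(i) *Every sufficiently late iteration consists of one full step and one update (2.1), and Trim makes no correction.*

(ii) *$\sum_k(\mu_{k+1}/\mu_k)^2<\infty$. The sequences $\mu_k$, $x_k^Tz_k$, and $\operatorname{dist}(w_k,\mathcal S)$ converge Q-superlinearly to zero.*

(iii) *The sequence $w_k$ converges R-superlinearly to a strictly complementary solution. If the solution is unique, the convergence is Q-superlinear.*

**Proof.** By Proposition 3.1, $\mu_k\to0$. We argue in three parts.

*Part 1: B3 implies that there are finitely many safe iterations.* Suppose there are infinitely many, and number them by $j$. In this part $o(1)$ refers to $j\to\infty$.

Let $\epsilon_j$ be the tolerance in the $j$th safe iteration, and let $\sigma_j$ be the factor achieved by its predictor. Proposition 4.1(iii) gives

$$\epsilon_{j+1}\le\sigma_j/100\le0.45\,\epsilon_j+o(1).$$

Hence $\epsilon_j\to0$ and $\sigma_j\to0$. After the predictor, $U=O(\sigma_j)=o(1)$. By Proposition 4.1(v), the values of $\delta$ in the secant iterations that follow have sum $o(1)$, however many such iterations there are.

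It follows from Proposition 4.1(ii), (iii), and (v) that $\|t\|$ at one safe iteration is at most half its value at the previous one, plus $o(1)$. Therefore $t\to0$ along the whole run. At the start of each safe iteration, $U=o(1)$ and $QK=o(1)$.

We now follow

$$\Phi=\|PE\|_F^2 .$$

First we check that Trim decreases $\Phi$. By Theorem 2.1(i), a call of Solve multiplies $\|QE\|$ by at most $(1+\epsilon_j)^{2n}$. So it increases $\|QK\|$ by at most $2+o(1)$. Trim does not increase $\|QK\|$, and the corrector move changes it by $o(1)$, by Proposition 4.1(iv). During the secant iterations $QK=o(1)$.

Thus $\|QK\|\le4+o(1)$ at every call of Trim. Each vector $v$ used there has $\|PKv\|^2\ge25-16-o(1)$. By Lemma 2.2, for large $j$ each correction in Trim decreases $\Phi$ by at least one.

Let $D_j$ be the number of Trim corrections in the $j$th safe iteration, plus the sum of $\frac12\|PE\hat g\|^2$ over its updates in Solve. There are at most $4n$ of these updates. The two moves change $PK$ by $o(1)$, by Proposition 4.1(iv), because a move leaves $V$ unchanged. The subsequent secant iterations increase $\Phi$ by $o(1)$ in total, by (3.7) and Proposition 4.1(v). If $\Phi_j$ is the value at the start of the $j$th safe iteration, Theorem 2.1(ii) now gives

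$$\Phi_{j+1}\le\Phi_j-D_j+o(1).$$

Since $\Phi\ge0$, there is a subsequence on which $D_j\to0$. We restrict attention to it, and show that Step 2 would have accepted the trial step.

Let $(w,\mu)$, $E$, $U$, and $V$ be the values at the start of the safe iteration. For large $j$ no Trim correction occurs in this iteration. By Theorem 2.1(i), each update in Solve changes the projected error matrix by $o(1)$, and so does the corrector move. Hence $PE\hat g_i=o(1)$ for every vector $g_i$ generated in either call of Solve.

Each call has at most $2n$ steps and bounded matrices, so Theorem 2.1(i) also gives $g_i=O(\mu)$. Since $r_0=\sum_ig_i+r_m$ and $\|r_m\|\le\epsilon_j\mu$, we conclude that $PEr_0=o(\mu)$ for both right-hand sides.

The first right-hand side is $\mu e-F(w)$. The corrector has $s^x=t_+-t+O(\mu)=o(1)$, so by (3.6) the second right-hand side is $-\mu e+o(\mu)$. Therefore $PEe=o(1)$ and $PEF(w)=o(\mu)$. On the other hand, $QE=-Q+o(1)$, $Qe=Qz=0$, and $F(w)=z+o(\mu)$. Thus

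$$Ee=o(1),\qquad EF(w)=o(\mu). \tag{5.1}$$

Since $K=V+o(1)$ and $U=o(1)$, the trial point satisfies

$$x^a=e+o(1),\qquad z^a=z-VF(w)=o(\mu).$$

Hence $\mu_+=o(\mu)$. If $\mu_+=0$, then $z^a=0$ and the algorithm would have stopped. So $\mu_+>0$, and $z^a=F(w^a)+o(\mu_+)$. Using $w+s=w^a+\mu_+He$ and (5.1), we find

$$x+s^x=e+o(1),\qquad z+s^z=\mu_+e+F(w^a)+o(\mu_+).$$

Because $\|F(w^a)\|=\mu_+/20$, the pair $(w+s,\mu_+)$ belongs to $\mathcal N$ for large $j$. Also $\|\tilde Js\|=\|F(w)\|+o(\mu)\le2\sqrt n\mu$. All three tests in Step 2 are satisfied, which is a contradiction.

*Part 2: finitely many safe iterations imply B3.* For large $k$ we have $\mu_{k+1}\le\mu_k/2$ and $\|H_{k+1}\|\le\frac87\|H_k\|$. Summing the steps shows that $w_k$ converges to a solution $w^*$, with

$$\|w_k-w^*\|=O\big((8/7)^k\mu_k\big). \tag{5.2}$$

If $x_i^*=z_i^*=0$, then $0.9\mu_k\le x_{ki}z_{ki}=O((64/49)^k\mu_k^2)$. This is impossible, since $\mu_k=O(2^{-k})$. So $w^*$ is strictly complementary.

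*Part 3: the rate.* Assume B3, so that all late iterations are secant iterations. Let $E_k$, $\omega_k$, and $\delta_k$ be the values at the start of iteration $k$. Put $\sigma_k=\mu_{k+1}/\mu_k$ and $\eta_k=\|E_k\hat g_k\|$.

By Proposition 4.1(v), $\delta_k=O((4/7)^k)$. If Trim makes $n_k$ corrections in iteration $k$, then (3.7) and Lemma 2.2 give

$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\eta_k^2-n_k+O(\delta_k).$$

Hence $\sum\eta_k^2<\infty$ and $n_k=0$ for large $k$. This proves (i). It also shows that $E_{k+1}=E_k+O(\eta_k+\delta_k)$.

By (4.3), $\|E_k\omega_k\|=\sigma_k/20+O(\delta_k)$. The definition of $g_k$ gives $\omega_k=\sigma_k\omega_{k+1}-g_k/\mu_k$. Applying $E_k$ to this identity, we obtain

$$\frac{\sigma_k}{20}\le\sigma_k\|E_{k+1}\omega_{k+1}\|+O(\eta_k+\delta_k)=\frac{\sigma_k\sigma_{k+1}}{20}+O(\eta_k+\delta_k).$$

Since $\sigma_{k+1}\le1/2$, it follows that $\sigma_k=O(\eta_k+\delta_k)$. Thus $\sum\sigma_k^2<\infty$. Proposition 4.1(i) and (5.2) give the remaining statements. □

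Strict complementarity is also necessary for Q-superlinear convergence of the class of Newton interior-point methods studied by Monteiro and Wright [20]. The hypothesis of Theorem 5.2 is therefore the one those methods need, although they factor a matrix at every iteration.

We close by returning to the general problem (3.1). Let $w=(x,y,z)$, and put

$$\mathcal F(w)=\big(\nabla f(x)+\nabla h(x)y-z,\ h(x),\ xz\big),\qquad\bar e=(0,0,e).$$

Let $w^*$ be a Karush-Kuhn-Tucker point satisfying the standard assumptions of [17]. These are locally Lipschitz second derivatives, linearly independent active constraint gradients, second-order sufficiency, and strict complementarity. Then $J_*=\mathcal F'(w^*)$ is nonsingular. With $\mathcal F_k=\mathcal F(w_k)$, consider

$$w_k^a=w_k-H_k\mathcal F_k,\qquad\mu_k=20\|x_k^az_k^a\|+\|\mathcal F_k\|^2,\qquad w_{k+1}=w_k-H_k(\mathcal F_k-\mu_k\bar e). \tag{5.3}$$

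No problem function is evaluated at $w_k^a$.

**Theorem 5.3.** *Under these assumptions there is a number $\nu>0$ with the following property. Suppose that $0<\|w_0-w^*\|\le\nu$ and $\|H_k-J_*^{-1}\|\le\nu$ for all $k$. Then (5.3) gives $(x_k,z_k)>0$ for $k\ge1$, and $w_k\to w^*$. The convergence is Q-superlinear if and only if*

$$\frac{\|(H_k-J_*^{-1})\mathcal F_k\|}{\|\mathcal F_k\|}\to0 . \tag{5.4}$$

*If $H_k$ is updated by (2.1) with $s_k=w_{k+1}-w_k$ and $g_k=\mathcal F_{k+1}-\mathcal F_k$, then both the bound on $H_k$ and (5.4) hold whenever $w_0\ne w^*$ and $(w_0,H_0)$ is sufficiently close to $(w^*,J_*^{-1})$.*

**Proof.** Put $\rho_k=\|w_k-w^*\|$ and $\Delta_k=H_k-J_*^{-1}$. Near $w^*$, the numbers $\rho_k$ and $\|\mathcal F_k\|$ are comparable, and

$$w_k^a-w^*=-\Delta_k\mathcal F_k+O(\rho_k^2).$$

Hence $\mu_k$ and $\rho_{k+1}$ are both $O(\|\Delta_k\mathcal F_k\|+\rho_k^2)$. For small $\nu$ this gives $\rho_{k+1}\le\rho_k/2$.

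Since $J_*H_k\bar e=\bar e+O(\nu)$, we have $x_{k+1}z_{k+1}=x_k^az_k^a+\mu_k(e+O(\nu))$. For small $\nu$ this vector is within $\mu_k/10$ of $\mu_ke$. By strict complementarity one member of each pair $(x_i,z_i)$ is positive, so both are.

The same estimate shows that $\mu_k=O(\rho_{k+1})$. Consequently $\|\Delta_k\mathcal F_k\|=O(\rho_{k+1}+\rho_k^2)$, and the characterization follows.

For Broyden's update we use the argument of [4]. We have

$$\Delta_{k+1}=\Delta_k(I-\hat g_k\hat g_k^T)+\xi_k\hat g_k^T,\qquad \xi_k=(s_k-J_*^{-1}g_k)/\|g_k\|=O(\rho_k).$$

Therefore $\|\Delta_{k+1}\|_F^2=\|\Delta_k\|_F^2-\|\Delta_k\hat g_k\|^2+O(\rho_k^2)$. If $\rho_0$ and $\Delta_0$ are small enough, induction gives $\|\Delta_k\|\le\nu$ for all $k$, and summation gives $\Delta_k\hat g_k\to0$. Finally,

$$\|\Delta_k\mathcal F_k\|\le\|\Delta_kg_k\|+\nu\|\mathcal F_{k+1}\|\le o(\rho_k)+O(\nu)\|\Delta_k\mathcal F_k\| .$$

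For small $\nu$ this implies (5.4). □
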